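# Nearly non-delusional planning with linear features: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-class value iteration removes delusional bias by maintaining information sets, whose number grows polynomially with the number of states. We ask how much can be saved if an error of $\varepsilon$ is tolerated. Consider linear greedy policies, rewards in $[0,1]$ and a single initial state. Fix $d\ge3$ features, $m\ge2$ actions and a discount $\gamma\in(0,1)$, and put

$$\kappa=(d-1)\max\Big\{1,\ \frac{\log m}{\log(1/\gamma)}\Big\}.$$

We show that $\varepsilon^{-\kappa-o(1)}$ information sets suffice, however many states there are. A randomized algorithm with a simulator finds an $\varepsilon$-optimal admissible policy in that many operations. We then prove, unconditionally, that no order-preserving dynamic program and no linear programming relaxation attains a smaller exponent. Under the randomized strong exponential time hypothesis, no algorithm does. In the same three senses, exact planning with $n$ states costs at least $n^{d-1-o(1)}$, which is essentially the number of admissible policies.

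## 1 Introduction

A function approximator restricts which greedy policies can be expressed, but the Bellman backup maximizes over each state's actions separately. Lu, Schuurmans and Boutilier [18] named the resulting error *delusional bias*. Their policy-class value iteration (PCVI) removes it by attaching to each value an *information set*, the set of parameters under which that value is achievable. For $n$ states, $d$ linear features and a fixed number of actions, they bound the work of one iteration by $O(n^{2d+1})$ consistency checks. To reduce this cost they propose pruning and merging information sets, at the risk of readmitting some delusion. Su et al. [22] develop search heuristics of this kind for deep Q-learning.

Neither paper says how good the resulting tradeoff can be. Trajectory sampling estimates the values of all policies in a class from a sample whose size does not depend on $n$ [16], and the statistical side of the problem is well developed [13]. Those results leave open the cost of searching the class. Hardness results for linearly realizable values concern growing dimension and implicitly described MDPs [15], and do not identify an exponent at fixed $d$. Counting information sets does not settle the matter either, since dynamic programming routinely optimizes over many policies without listing them.

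Our first contribution is an upper bound of $\varepsilon^{-\kappa-o(1)}$, independent of $n$, on both the number of information sets and the running time. The algorithm combines the random trajectories of Kearns, Mansour and Ng [16] with recursive cutting and resampling, which Matheny and Phillips [19] used for maximum halfspace discrepancy. That problem is essentially the one-step case of ours. The ratio $\log m/\log(1/\gamma)$ is familiar from optimistic planning [4, 11]. Here it is multiplied by the dimension of the policy space.

Our second and main contribution is a construction showing that this multiplication is necessary. It embeds a constraint satisfaction problem with $\varepsilon^{-\kappa+o(1)}$ assignments in an MDP that only has to be solved to accuracy $\varepsilon$. The obstacle is discounting: a trajectory has time to read only about one of the $d-1$ free parameters at full precision. We show that a single reading suffices to check a constraint on any few digits of all of them.

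Finally, we derive matching lower bounds for order-preserving programs, for linear programs and, conditionally, for all algorithms. The nearest geometric bound we know is that of Erickson and Seidel [9] for exact degeneracy testing, which applies to algorithms limited to sidedness queries. Our two unconditional bounds use established techniques from monotone complexity [2, 10, 14] and extended formulations [3, 5, 17, 21, 23]. We prove the versions we need, since any constant-factor loss in the exponent would destroy the match.

## 2 Preliminaries

An *instance* consists of a finite set $S$ of $n$ states, actions $A=\{0,\dots,m-1\}$, a transition kernel $p$, an initial state $s_0$ and features $\phi:S\times A\to\mathbb R^d$. Rewards $R\in[0,1]^{S\times A}$ are a separate input.

Throughout, $d\ge3$, $m\ge2$ and $\gamma\in(0,1)$ are constants, and $\gamma$ is rational in statements about running time. Asymptotic notation may depend on them. We write

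$$q=d-1,\qquad \alpha=\max\{1,\log m/\log(1/\gamma)\},\qquad \kappa=q\alpha .$$

For $\theta\in\Theta=\mathbb R^d$, the *admissible* policy $\pi_\theta$ takes the action that maximizes $\theta\cdot\phi(s,a)$, with ties going to the smallest index. As in [18], $[s\mapsto a]=\{\theta:\pi_\theta(s)=a\}$. The $O(n)$ hyperplanes that compare actions pass through the origin, so there are $O(n^{q})$ admissible policies.

Let $\mu^\theta(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$ be the occupancy measure of $\pi_\theta$ from $s_0$. Define

$$V_\theta(R)=\langle R,\mu^\theta\rangle,\qquad V_G(R)=\max_{\theta}V_\theta(R).$$

PCVI computes the non-delusional value $V_G(R)$. We study the cost of approximating it, both for general algorithms and in the following two models.

**Order-preserving programs.** A program is a circuit whose inputs are the rewards and constants. Each gate is an arbitrary nondecreasing real function of two earlier values, and the size is the number of gates. The circuit may be random and may depend on the instance in any way. It has *error $\varepsilon$* if, for each $R$, its output is within $\varepsilon$ of $V_G(R)$ with probability at least $2/3$.

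Any fixed number of sweeps of PCVI is such a program, because its partitions do not depend on the rewards. So is any variant that drops cells, or merges them by maxima, averages or log-sum-exp, on a schedule chosen without seeing the rewards. Consistency checks are free in this model.

**Linear programming relaxations.** A relaxation is a linear image $Q\subseteq\mathbb R^{S\times A}$ of a polyhedron, with $\mu^\theta\in Q$ for all $\theta$. Its size is the number of inequalities defining the polyhedron. It has *error $\varepsilon$* if $\max_{\mu\in Q}\langle R,\mu\rangle\le V_G(R)+\varepsilon$ for every $R$. The usual occupancy program of an MDP is a relaxation of size $nm$. Its error is the largest gap between the unconstrained optimum and $V_G$.

The *randomized strong exponential time hypothesis* (SETH) [12] asserts that, for every $c>0$, there is a $k$ for which $k$-SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{(1-c)v})$.

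## 3 Policy constraints and their cost

### 3.1 An illustrative construction

Write $\theta=(\theta_0,\dots,\theta_q)$. An initial state can end the episode unless $\theta_0>0$, so we may identify a policy with the point $x=(\theta_1,\dots,\theta_q)/\theta_0$.

Suppose an affine form $\lambda(x)$ rounds to one of $N$ integers, and we want to pay a reward that depends on which one. There are two ways to do this.

- **Search.** The policy's own actions locate $\lambda(x)$ in an $m$-ary search tree. Discounting scales the reward by $\gamma^{\log_mN}$.
- **Guess.** The environment draws a random integer and checks it with two comparisons. This scales the reward by about $1/N$.

The better method scales it by about $N^{-1/\alpha}$. This is the source of $\alpha$, and of the change in behaviour at $\gamma=1/m$.

Now let the environment choose $j\le q$ at random and read $x_j$. This gives about $N^q$ policies whose occupancy measures are $\Omega(N^{-1/\alpha})$ apart in $\ell_1$. So $\Omega(\varepsilon^{-\kappa})$ information sets are needed if each must have diameter at most $\varepsilon$.

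That instance is nevertheless easy. Each coordinate can be optimized separately, and $O(N)$ gates compute $V_G$. Hardness requires coupling the coordinates. But reading two coordinates in succession squares the scaling factor, which loses half of the exponent.

### 3.2 Coupling the parameters

We couple the coordinates with a single reading. Each $x_j$ stores variables as digits in a base $B$ large enough to prevent carries, a common device in reductions (e.g., [1]). We leave blank the positions divisible by certain primes.

For example, take the primes 5 and 7, and suppose a constraint involves digit 3 of $x_1$ and digit 4 of $x_2$. Read the number

$$B^{7}x_1+B^{10}x_2 .$$

Its digit 10 is digit 3 of $x_1$ plus digit 0 of $x_2$, which is blank. Its digit 14 is digit 4 of $x_2$ plus digit 7 of $x_1$, which is also blank. Both variables can therefore be read off.

The Chinese remainder theorem supplies such shifts for any $k$ variables, using $k$ primes. Large primes leave few positions blank, and the shifts stay bounded as the number of digits grows. Almost all digits of all $q$ coordinates can thus interact, for almost the price of reading one coordinate. Lemma 6 gives the precise statement.

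## 4 Optimal nearly non-delusional planning

Proofs for this section are in the appendix.

### 4.1 Information-set refinement

Let $H$ be the least integer with $\gamma^H/(1-\gamma)\le\varepsilon/8$. A *path* is a sequence $\tau=(s_0,a_0,\dots,s_t,a_t)$ with $t<H$. Its weight, reward and information set are

$$\nu_0(\tau)=\gamma^t\prod_{i<t}p(s_{i+1}\mid s_i,a_i),\qquad R_\tau=R(s_t,a_t),\qquad X_\tau=\bigcap_{i\le t}[s_i\mapsto a_i].$$

For a measure $\nu$ on paths, put $\Phi_\nu(\theta)=\sum_\tau\nu(\tau)R_\tau\mathbf 1[\theta\in X_\tau]$. Then $\Phi_{\nu_0}(\theta)$ is the $H$-step value of $\pi_\theta$.

The total weight is $W=\sum_{t<H}m(\gamma m)^t$. To sample from $\nu_0/W$, draw $t$ with probability proportional to $(\gamma m)^t$ and simulate uniformly random actions.

Membership in $X_\tau$ is determined by the signs, in $\{-,0,+\}$, of at most $\ell=H(m-1)$ linear forms $\theta\cdot(\phi(s_i,a_i)-\phi(s_i,a))$. A cone *splits* $\tau$ if one of these signs is not constant on it. Lemma 4 covers $\Theta$ by $O((\ell\rho)^q)$ cones, each splitting at most a $1/\rho$ fraction of any given weight.

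Set $N=8W/\varepsilon$ and $\rho=2^{\lceil\sqrt{\log_2N}\rceil}$. Let $J$ be the least integer with $\rho^J\ge N$. For a large constant $C$, put $T_i=\lceil C(JN\rho^{-i})^2\log(1/\varepsilon)\rceil$.

**Algorithm 1: Information-set refinement**

1. Create a root $(X,c,\nu)=(\Theta,0,\nu_0)$.
2. At each node $(X,c,\nu)$ of depth $i<J$:
   - Draw $T_i$ independent paths in proportion to $\nu$. Give them equal weights, with the same total as $\nu$, to form $\hat\nu$. If $\nu=0$, put $\hat\nu=0$.
   - Apply Lemma 4 to $\hat\nu$ with parameter $\rho$.
   - For each resulting cone $Y$ that meets $X$, create a child $(X\cap Y,c',\nu')$. Here $\nu'$ is the restriction of $\hat\nu$ to the paths split by $Y$. The number $c'$ is $c$ plus the sum of $\hat\nu(\tau)R_\tau$ over the unsplit paths with $Y\subseteq X_\tau$.
3. Among the nodes of depth $J$, take one with the largest $c$. Return $c$ and any $\theta\in X$.

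**Theorem 1 (Upper bounds).** *For every instance, the following hold, with bounds that do not depend on $n$ except where shown.*

*(a) (Information sets) $\Theta$ can be partitioned into $O(\varepsilon^{-\kappa}\log^{2q}(1/\varepsilon))$ sets such that $\|\mu^\theta-\mu^{\theta'}\|_1\le\varepsilon/2$ whenever $\theta,\theta'$ lie in the same set. There is a relaxation of error $\varepsilon$ whose size is this number plus $O(n)$.*

*(b) (Runtime and optimality) Algorithm 1 uses $\varepsilon^{-\kappa-o(1)}$ arithmetic operations, simulator calls, and reward and feature lookups. For each $R$, with probability $1-o(1)$, it returns $c$ and $\theta$ with $|c-V_G(R)|\le\varepsilon$ and $V_\theta(R)\ge V_G(R)-\varepsilon$. The value $c$ is computed by an order-preserving program of size $\varepsilon^{-\kappa-o(1)}$.*

### 4.2 The exponent cannot be lowered

Let $|\mathbf M|$ be the bit length of an instance together with its rewards, listing only the nonzero transition probabilities.

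**Theorem 2 (Lower bounds).** *Fix $\xi\in(0,1]$. For every sufficiently small $\varepsilon$ there is an instance with $n=\Theta(\varepsilon^{-\alpha})$ states and $O(n)$ nonzero transition probabilities for which (a) and (b) hold.*

*(a) (Dynamic programs) Every order-preserving program of error $\varepsilon$ has size $\Omega(n^{d-1-\xi})=\Omega(\varepsilon^{-\kappa+\alpha\xi})$.*

*(b) (Linear programs) Every relaxation of error $\varepsilon$ has size $\Omega(n^{d-1-\xi})=\Omega(\varepsilon^{-\kappa+\alpha\xi})$.*

*Moreover:*

*(c) (All algorithms) Suppose a bounded-error algorithm approximates $V_G(R)$ within $\varepsilon$, on all inputs, in time $O((|\mathbf M|+\varepsilon^{-\alpha})^{d-1-\xi})$. Then there is a $c>0$ such that, for every $k$, Max-$k$-SAT on $v$ variables has a bounded-error algorithm running in time $O(2^{(1-c)v})$. In particular, randomized SETH is false.*

**Corollary 3.** *In the worst case, computing $V_G$ exactly on $n$ states requires order-preserving programs and relaxations of size $n^{d-1-o(1)}$. Under randomized SETH it requires time $n^{d-1-o(1)}$.*

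This follows because an exact method has error $\varepsilon$ for every $\varepsilon$, and the instances in the proof have $|\mathbf M|=n\operatorname{polylog}n$. On those instances, ordinary value iteration finds the unconstrained optimum in nearly linear time.

## 5 Implications for practical non-delusional methods

**Merging cells.** Merging can remove the dependence on the number of states entirely, by Theorem 1(a). Theorem 2(a) limits the gain: no reward-independent merging schedule with order-preserving backups lowers the exponent $\kappa$, however long one spends designing it.

**Value-guided pruning.** Beam search and branch-and-bound inspect the rewards before deciding what to keep, so they need not be order-preserving programs. They fall under Theorem 2(c). Under randomized SETH, they cannot guarantee error $\varepsilon$ with a smaller exponent.

**The discount as a hyperparameter.** Lu et al. suggest tuning the discount. As $\gamma\to1$, the exponent grows like $(d-1)\ln m/(1-\gamma)$. With three features, two actions and $\gamma=0.9$ it is already about $13.2$. Lowering the discount reduces the exponent until $\gamma=1/m$, and has no effect on it after that.

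**The role of randomness.** A deterministic MDP has $O(m^H)$ paths of positive weight. Checking each for consistency gives the exponent $\log m/\log(1/\gamma)$, with no factor $d-1$. For $\gamma\ge1/m$, our hard instances contain just one random transition, and it has a bounded number of outcomes. That transition accounts for the whole factor.

## 6 Conclusion

For linear greedy policies with fixed $d\ge3$, $m$ and $\gamma$, the exponent of approximate non-delusional planning is $\kappa$. This holds unconditionally for order-preserving programs and linear programming relaxations, and under randomized SETH for all algorithms.

The bounds are asymptotic and worst-case, and their constants are large. The hard instances use features with $\Theta(\log n)$ bits of precision. Whether a margin condition permits much faster planning, and what the exponent is for neural networks, remain open.

## A Appendix: proofs

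### A.1 Proof of Theorem 1

We use two published results.

**Cuttings [6, 20].** Fix $q$. Given $T$ weighted hyperplanes in $\mathbb R^q$ and $r\ge2$, the space can be covered by $O(r^q)$ closed, full-dimensional, possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex carry at most a $1/r$ fraction of the weight. The cover can be computed in $Tr^{O(1)}$ operations.

**Uniform convergence [7, Theorem 29.1].** Suppose a class of $[0,1]$-valued functions has at most $\Gamma$ distinct restrictions to any $T$ points. With probability at least $1-8\Gamma e^{-T\delta^2/128}$, all its empirical means over $T$ independent draws are within $\delta$ of their expectations.

**Lemma 4.** *Given a measure $\nu$ on $T$ paths and $\rho\ge2$, one can cover $\Theta$ by $O((\ell\rho)^q)$ cones such that each splits paths carrying at most a $1/\rho$ fraction of $\nu$. Each cone is defined by $O(1)$ linear constraints, and the cover is computed in $T(\ell\rho)^{O(1)}$ operations.*

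*Proof.* Give each linear form of a path the weight of that path. The total weight of the forms is at most $\ell$ times that of $\nu$. In each of the $2d$ affine spaces $\{\theta_i=\pm1\}$, take a cutting with $r=\ell\rho$, ignoring forms that are constant there.

Consider a relatively open face, of any dimension, of one of the simplices. A form whose sign is not constant on this face takes both positive and negative values on it. Its zero set therefore meets the interior of the simplex. The required cover consists of the cones over all these faces, together with $\{0\}$. ∎

We have $H=O(\log(1/\varepsilon))$ and $\gamma^H=\Theta(\varepsilon)$. If $\gamma m\le1$, then $m\le W\le mH$. If $\gamma m>1$, then $W=\Theta((\gamma m)^H)$, so $N=\Theta(m^H)=\Theta(\varepsilon^{-\alpha})$. In both cases,

$$\Omega(\varepsilon^{-\alpha})\le N\le O(\varepsilon^{-\alpha}\log(1/\varepsilon)).$$

**Part (a).** Apply Lemma 4 to $\nu_0$ with parameter $N$. If $\theta,\theta'$ lie in the same cone, only split paths contribute differently to their first $H$ steps. Hence

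$$\|\mu^\theta-\mu^{\theta'}\|_1\le W/N+2\gamma^H/(1-\gamma)\le\varepsilon/2 .$$

Assigning each point to the first cone that contains it gives a partition with $O((\ell N)^q)$ sets.

For the relaxation, take the convex hull of one occupancy measure from each set, and add the $\ell_1$ ball of radius $\varepsilon/2$. The result contains every $\mu^\theta$ and has error at most $\varepsilon/2$. It is described with one inequality per set and $2nm+1$ more for the ball.

**Part (b).** A node at depth $i$ has total weight at most $W\rho^{-i}$. Since $J=O(\sqrt{\log N})$ and $\ell=O(\log N)$, the number of nodes at depth $i$ is at most

$$\big(O(\ell^q)\rho^q\big)^i=\rho^{qi}N^{o(1)}.$$

Processing a node of depth $i<J$ costs $T_iN^{o(1)}=(N\rho^{-i})^2N^{o(1)}$. This includes the emptiness tests, which involve $O(J)$ linear constraints in fixed dimension. Because $q\ge2$ and $\rho^i<N$, each level costs at most $N^{q+o(1)}$. There are at most $N^{q+o(1)}$ leaves, as $\rho^J<\rho N$. The total cost is $\varepsilon^{-\kappa-o(1)}$.

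For correctness, consider the functions $\tau\mapsto R_\tau\mathbf 1[\theta\in X_\tau]$, indexed by $\theta$. On any $T$ paths they have $O((T\ell)^d)$ restrictions, since that bounds the number of sign patterns of $T\ell$ linear forms.

Apply uniform convergence at a node of depth $i$, conditionally on its ancestors, with

$$\delta=\frac{\varepsilon}{4JW\rho^{-i}}=\frac{2}{JN\rho^{-i}}.$$

Then $T_i\delta^2\ge4C\log(1/\varepsilon)$, while $T_i\ell$ is polynomial in $1/\varepsilon$. For large $C$ and small $\varepsilon$ it follows that

$$\sup_\theta|\Phi_\nu(\theta)-\Phi_{\hat\nu}(\theta)|\le\varepsilon/(4J),$$

except with probability $\varepsilon^{\kappa+1}$. With probability $1-o(1)$ this holds at every node.

On a child's cell, $c+\Phi_{\hat\nu}=c'+\Phi_{\nu'}$ exactly. At a leaf, $0\le\Phi_\nu\le W\rho^{-J}\le\varepsilon/8$. Adding the errors from truncation, sampling and the remaining paths gives, for every leaf $(X,c,\nu)$ and every $\theta\in X$,

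$$|V_\theta(R)-c|\le\varepsilon/8+\varepsilon/4+\varepsilon/8=\varepsilon/2 .$$

The leaves cover $\Theta$, so both guarantees follow.

The tree and the samples do not depend on $R$. The values $c$ are built from the rewards by nonnegative scaling and addition, and the output is their maximum. This is an order-preserving program of the stated size. ∎

### A.2 Embedding constraints in an MDP

Let $\lfloor y\rceil$ denote the integer $w$ with $w-\frac12<y\le w+\frac12$. When $\theta_0>0$, put $x_j=\theta_j/\theta_0$.

To give an action the *score* $c_0+\sum_jc_jx_j$ means to give it the feature vector $(c_0,\dots,c_q)$. The greedy action then maximizes the score. Unspecified features and rewards are zero. Unspecified transitions lead to an absorbing state with zero reward.

**Lemma 5 (Reading a form).** *Let $N=m^h$. Let $\lambda$ be an affine form, and let $g:\mathbb Z\to[0,1]$ vanish outside $\{1,\dots,N-2\}$. There is an acyclic gadget with $\Theta(N)$ states, deterministic transitions and a possibly random entry state, in which every $\pi_\theta$ with $\theta_0>0$ has value*

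$$\sigma_0\,g(\lfloor\lambda(x)\rceil).$$

*Here $\sigma_0=\Theta(N^{-1/\alpha})$ depends only on $N,m,\gamma$. Only the rewards depend on $g$, and each is zero or a single value $g(w)$.*

*Proof.* Suppose first that $\gamma\ge1/m$. Use the complete $m$-ary tree with leaves $0,\dots,N-1$. At a node covering the integers in $[u,u+m\Delta)$, action $a$ leads to the child covering $[u+a\Delta,u+(a+1)\Delta)$. Give it the score

$$\sum_{i=1}^{a}\big(\lambda(x)-u-i\Delta+\tfrac12\big).$$

The summands decrease with $i$, and the $i$th is positive exactly when $\lfloor\lambda(x)\rceil\ge u+i\Delta$. So the policy reaches the leaf nearest to $\lfloor\lambda(x)\rceil$. Let leaf $w$ pay $g(w)$ under every action. Since $g$ vanishes at and beyond the two extreme leaves, the claim holds with $\sigma_0=\gamma^h=N^{-1/\alpha}$.

Now suppose $\gamma<1/m$. Enter a chain of three states indexed by a uniformly random $w\in\{0,\dots,N-1\}$.

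- In the first state, action 1 has score $\lambda(x)-w+\frac12$, and only action 1 continues.
- In the second, action 1 has score $\lambda(x)-w-\frac12$, and only action 0 continues.
- The third pays $g(w)$ under every action.

The third state is reached exactly when $\lfloor\lambda(x)\rceil=w$. So $\sigma_0=\gamma^2/N$. ∎

Write $[b]=\{0,\dots,b-1\}$. A *payoff system* of arity $k$ on $L$ variables assigns a table $f_I:[b]^I\to[0,1]$ to each of the $K=\binom Lk$ sets $I$ of $k$ variables. Its objective is $F(z)=K^{-1}\sum_If_I(z_I)$, for $z\in[b]^L$.

**Lemma 6 (Embedding).** *Fix $k\ge2$ and $\xi\in(0,1]$. There are integers $E\ge1$ and $L\ge\max\{k,3\}$ with*

$$L-3\ge(q-\xi)E$$

*and the following property. For every $b\ge2$ there are an instance with $\Theta(b^E)$ states and nonzero transition probabilities, a number $\sigma=\Theta(b^{-E/\alpha})$, and parameters $\theta(z)$ for $z\in[b]^L$, such that every payoff system $f$ has rewards $R_f$ satisfying*

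$$V_{\theta(z)}(R_f)=\sigma\big(q+F(z)\big),\qquad V_G(R_f)=\sigma\big(q+\max_zF(z)\big).\tag{1}$$

*Each coordinate of $R_f$ is either a constant or a fixed table entry divided by $K$. The instance and rewards can be built in time $b^E\operatorname{polylog}b$, plus $O(b^E)$ table evaluations.*

*Proof.* **Layout.** Choose distinct primes $u_1,\dots,u_k$ so large that $q\prod_i(1-1/u_i)>q-\xi$, and let $U$ be their product. For a multiple $D$ of $U$, set

$$P=\{t\in[D]:\text{no }u_i\text{ divides }t\},\qquad L=q|P|,\qquad E=D+U .$$

Since $|P|=D\prod_i(1-1/u_i)$, the required inequalities hold for large $D$. Fix such a $D$.

Index the variables by pairs $(j,t)$ with $1\le j\le q$ and $t\in P$, and put $z_{j,t}=0$ for $t\notin P$. With $B=qb$, define

$$x_j(z)=\sum_{t\in P}z_{j,t}B^t,\qquad \theta(z)=(1,x(z)).$$

We define $q+K$ tests. Each is a pair $(\lambda,g)$ with $g$ vanishing outside $\{1,\dots,B^E\}$.

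**Validity tests.** For each $j$, let $\lambda_j(x)=1+B^Ux_j$. Let $g_j$ be the indicator of the set $\{\lambda_j(x(z)):z\in[b]^L\}$.

**Payoff tests.** Let $I=\{(j_1,t_1),\dots,(j_k,t_k)\}$. By the Chinese remainder theorem there are $h_1,\dots,h_q\in[U]$ such that, for every $i$,

$$h_{j_i}\equiv-t_i,\qquad h_j\equiv0\ \text{ for } j\ne j_i\pmod{u_i}.$$

Put $\lambda_I(x)=1+\sum_jB^{h_j}x_j$.

Since $q(b-1)<B$, no carries occur in $\lambda_I(x(z))-1$. This number is less than $B^E$, and its base-$B$ digit in position $t$ is $\sum_jz_{j,t-h_j}$. Take $t=t_i+h_{j_i}$. For $j\ne j_i$, the index $t-h_j$ is divisible by $u_i$, so that term is zero. The digit is therefore exactly $z_{j_i,t_i}$.

For $1\le w\le B^E$, define $g_I(w)$ by reading these $k$ digits of $w-1$. If all lie in $[b]$, let $g_I(w)$ be the corresponding entry of $f_I$ divided by $K$. Otherwise let it be zero. Then

$$g_I(\lambda_I(x(z)))=f_I(z_I)/K.$$

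**The MDP.** Let $N$ be the least power of $m$ that is at least $B^E+2$, and build the gadget of Lemma 5 for each test. At $s_0$, action 1 has feature vector $(1,0,\dots,0)$ and enters a uniformly random gadget.

A policy with $\theta_0\le0$ takes action 0 at $s_0$ and has value zero. For $\theta_0>0$,

$$V_\theta(R_f)=\sigma\sum_{\text{tests }(\lambda,g)}g(\lfloor\lambda(x)\rceil),\qquad\text{where } \sigma=\frac{\gamma\sigma_0}{q+K}.$$

This proves the first identity in (1).

**No other policy does better.** The payoff tests contribute at most 1 to the sum. If some validity test fails, the sum is therefore at most $q$.

If all validity tests pass, there is a $z$ with $|x_j-x_j(z)|\le1/(2B^U)$ for all $j$. For every $I$,

$$|\lambda_I(x)-\lambda_I(x(z))|\le\frac{qB^{U-1}}{2B^U}=\frac1{2b}<\frac12 .$$

All tests then return the same values as at $x(z)$. This proves the second identity.

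All features are half-integers with $O(\log b)$ bits, and the remaining claims follow directly from the construction. ∎

### A.3 Two bounds for cliques

Fix $L\ge3$, and consider graphs on $L$ parts of $b$ vertices each. Constants in this subsection depend on $L$.

A *transversal* $z\in[b]^L$ picks one vertex from each part. We also view it as the graph whose only edges form a clique on those vertices. A *colouring* $y$ gives every vertex one of $L-1$ colours. We view it as the graph joining vertices that lie in different parts and have different colours.

A vertex set is *rainbow* under $y$ if its colours are distinct. No transversal is rainbow, so a colouring contains no $L$-clique.

Alon and Boppana [2] proved a bound of the following order for Boolean gates. The argument below handles real gates by bottleneck counting, in the style of [10, 14].

**Lemma 7.** *Suppose a deterministic circuit of nondecreasing two-input real gates takes the edge indicators as inputs, and outputs 1 on all transversals and 0 on all colourings. Then it has $\Omega(b^L/\log^Lb)$ gates.*

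*Proof.* Put $\beta=(L-1)^{-(L-1)}$, $t=\lceil L\ln b/\beta\rceil$ and $s=tL$.

We process the nodes $g$ in topological order, deleting some transversals and colourings. Among those that survive, we establish two properties.

- **(Y)** Each $y$ has a set $T_y$ of at most $s$ vertices such that $z\cap T_y$ is not rainbow under $y$ whenever $g(z)>g(y)$.
- **(Z)** Each $z$ has a proper subset $A_z$ that is not rainbow under $y$ whenever $g(z)>g(y)$.

Later deletions preserve both properties. For input nodes we need only (Y). For an edge variable, take $T_y$ to be its two endpoints. For a constant, take the empty set.

Let $g$ be a gate with inputs $g_1,g_2$. If $g(z)>g(y)$, then $g_i(z)>g_i(y)$ for some $i$. Taking unions gives sets $T'_y$ that satisfy (Y) for $g$, except that their size may be $2s$.

*Establishing (Z).* Delete every $z$ that violates (Z). To count these, associate with each vertex set $A$ a colouring $y_A$ that minimizes $g$ among the surviving colourings that make $A$ rainbow, if there are any.

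If $z$ is deleted and $A\subsetneq z$, then $y_A$ exists and $g(y_A)<g(z)$. So $z\cap T'_{y_A}$ is not rainbow under $y_A$, and it must contain a vertex outside $A$. Starting from $A=\emptyset$, we can thus rebuild $z$ in $L$ steps with at most $2s$ choices each. At most $(2s)^L$ transversals are deleted.

*Establishing (Y).* For any colouring $y$, start with $T=\emptyset$ and repeat the following round.

1. Among surviving $z$ for which $z\cap T$ is rainbow, choose one that maximizes $g$, breaking ties in a fixed order. If there is none, stop.
2. If $A_z$ is rainbow, stop. Otherwise add $A_z$ to $T$.

Let $y$ be uniform over all colourings. The choice of $z$ depends only on the colours already revealed, namely those in $T$. The set $A_z\cap T$ is rainbow and $|A_z|\le L-1$, so each round stops with conditional probability at least $\beta$. Delete the colourings that have not stopped within $t$ rounds. They form at most a fraction $(1-\beta)^t\le b^{-L}$ of all colourings.

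For a surviving $y$, let $T_y$ be the final $T$, so that $|T_y|\le s$. If the process stopped in step 1, (Y) is immediate. If it stopped in step 2, then $g(z)\le g(y)$ by (Z). By maximality, every surviving $z'$ with $z'\cap T_y$ rainbow also has $g(z')\le g(y)$. This is (Y).

*The output gate.* We may assume that the output is a gate. Let $G$ be the number of gates. If no transversal survives, then $G(2s)^L\ge b^L$. If some $z$ survives, then (Z) at the output shows that every colouring making $A_z$ rainbow has been deleted. Hence $Gb^{-L}\ge\beta$. Since $s=O(\log b)$, either case gives the bound. ∎

Let $\mathrm{mono}(z,y)\ge1$ be the number of pairs of vertices of $z$ that share a colour under $y$. The next proof combines local distributions [5], sunflowers [17] and the hyperplane separation bound [21]. It uses the Erdős–Rado lemma [8]: any family of more than $L!\,s^L$ sets of size $L$ contains a *sunflower*, that is, $s$ sets whose pairwise intersections all equal one common kernel.

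**Lemma 8.** *If $\mathrm{mono}(z,y)-\frac12=\sum_{i=1}^G a_i(z)b_i(y)$ with all $a_i,b_i\ge0$, then $G=\Omega(b^L/\log^Lb)$.*

*Proof.* Let $K=\binom L2$, and let $\omega$ be a uniformly random $L$-tuple of colours. For a proper subset $I$ of the $L$ coordinates, let $\rho_I(\omega_I)$ be the density of the uniform distribution on tuples of distinct colours, relative to the uniform distribution on all tuples. Averaging $\rho_I$ over a coordinate $j\in I$ gives $\rho_{I\setminus\{j\}}$. Define

$$\psi(\omega)=\frac1{4K}+\sum_{I\text{ proper}}(-1)^{L-1-|I|}\rho_I(\omega_I).$$

On averaging over coordinate $j$, the terms for $I$ and $I\cup\{j\}$ cancel in pairs. Only the term for the complement of $\{j\}$ remains. Consequently,

$$\mathbb E[\psi\mid\omega_I]=\rho_I(\omega_I)+\frac1{4K}\ \ge\ \frac1{4K}\qquad\text{for every proper }I.\tag{2}$$

Let $z$ and $y$ be independent and uniform, and write $y(z)$ for the tuple of colours on $z$. Pairs of coordinates are proper subsets, and $\rho_I$ vanishes on repeated colours. So (2) gives

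$$\mathbb E\big[\psi(y(z))\,(\mathrm{mono}(z,y)-\tfrac12)\big]=-\frac12+\frac{\mathbb E[\mathrm{mono}-\frac12]}{4K}\le-\frac14 .\tag{3}$$

Next take any set $Z$ of transversals and any set $Y$ of colourings. Put $\Psi=\max|\psi|$ and $s=\lceil32K^2\Psi^2L\ln b\rceil$. Remove sunflowers of size $s$ from $Z$ until at most $L!\,s^L$ transversals remain.

Fix one of these sunflowers and condition on the colours of its kernel. The kernel occupies a proper set of coordinates, and the members are disjoint outside it. The $s$ variables $\psi(y(z))$ are therefore independent, with mean at least $1/(4K)$ by (2). By Hoeffding's inequality, their sum is negative with probability at most

$$\exp\big(-s/(32K^2\Psi^2)\big)\le b^{-L}.$$

So the expectation of this sum times $\mathbf 1_Y(y)$ is at least $-s\Psi b^{-L}$. There are at most $b^L/s$ sunflowers. Including the remaining transversals, we obtain

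$$\mathbb E\big[\psi(y(z))\mathbf 1_Z(z)\mathbf 1_Y(y)\big]\ge-\Psi(1+L!\,s^L)\,b^{-L}.\tag{4}$$

Each product $a_i(z)b_i(y)$ is at most $K$. It can thus be written as $K$ times a product of two $[0,1]$-valued functions. Such a product is an average of products $\mathbf 1_Z\mathbf 1_Y$ over level sets. Combining (3) and (4) gives

$$\tfrac14\le GK\Psi(1+L!\,s^L)\,b^{-L},$$

as required. ∎

### A.4 Proof of Theorem 2

For (a) and (b), apply Lemma 6 with $k=2$. Take the largest $b$ with $\sigma/(3K)\ge\varepsilon$. Then $n=\Theta(b^E)=\Theta(\varepsilon^{-\alpha})$, and

$$b^{L-3}\ge b^{(q-\xi)E}=\Omega(n^{q-\xi}).$$

It suffices to prove a lower bound of $b^{L-3}$ for large $b$.

Given an $L$-partite graph, let the tables $f_I$ be its edge indicators. By (1), $V_G=\sigma(q+1)$ if the graph has an $L$-clique. Otherwise $V_G\le\sigma(q+1-1/K)$. Put

$$v_0=\sigma\Big(q+1-\frac1{2K}\Big).$$

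In both cases $V_G$ is more than $\varepsilon$ away from $v_0$.

**Part (a).** Take a program of error $\varepsilon$ and size $G$. Every reward is a constant or an edge indicator divided by $K$. Comparing the output with $v_0$ therefore gives a random circuit of nondecreasing gates that detects $L$-cliques with probability at least $2/3$ on each graph.

There are $2^{Kb^2}$ graphs. By Hoeffding's inequality and a union bound, some choice of $O(b^2)$ independent copies has a correct majority on all of them. A majority is computed by additions and a threshold, which are nondecreasing. The resulting deterministic circuit has $O(b^2(G+1))$ gates. Lemma 7 gives $G+1=\Omega(b^{L-2}/\log^Lb)$, so $G\ge b^{L-3}$ for large $b$.

**Part (b).** Take a relaxation $Q$ of error $\varepsilon$ and size $G$. Let $R_y$ be the rewards associated with a colouring $y$. The inequality $\langle R_y,\mu\rangle\le v_0$ holds throughout $Q$.

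We use the factorization argument of [3, 23]. For each $z$, fix a point of the defining polyhedron that maps to $\mu^{\theta(z)}$, and let $a_i(z)\ge0$ be its slack in the $i$th inequality. By Farkas' lemma there are multipliers $b_i(y)\ge0$ with

$$v_0-\langle R_y,\mu^{\theta(z)}\rangle=b_0(y)+\sum_{i=1}^Ga_i(z)b_i(y).$$

By (1), the left side equals $(\sigma/K)(\mathrm{mono}(z,y)-\frac12)$. Lemma 8 gives $G+1=\Omega(b^L/\log^Lb)$.

**Part (c).** Fix $k\ge2$, and apply Lemma 6 with $\xi/2$ in place of $\xi$. Consider a $k$-CNF formula with $v$ variables and $M=\operatorname{poly}(v)$ clauses. Split the variables into $L$ blocks of at most $\lceil v/L\rceil$ bits, and put $b=2^{\lceil v/L\rceil}$.

Assign each clause to one set $I$ of $k$ blocks that contains its variables. Let $f_I$ be the number of satisfied clauses assigned to $I$, divided by $M$. Then $F(z)$ is the total number of satisfied clauses divided by $KM$. By (1), approximating $V_G$ within $\varepsilon=\sigma/(3KM)$ determines the maximum exactly.

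The construction time, $|\mathbf M|$ and $\varepsilon^{-\alpha}$ are all at most $b^E\operatorname{poly}(v)$. We also have $q-\xi\ge1$, $E\le L/(q-\xi/2)$ and $b^L=O(2^v)$. The total running time is therefore at most

$$b^{E(q-\xi)}\operatorname{poly}(v)\le2^{\,v(q-\xi)/(q-\xi/2)}\operatorname{poly}(v).$$

The ratio $(q-\xi)/(q-\xi/2)$ is less than 1 and does not depend on $k$. ∎
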